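\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{problemA}{Problem (D1)}
\newtheorem*{problemB}{Problem (D2)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cs}{\mathsf{c}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}
\title{Own-State Social Optima in Linear Quadratic Graphon Field Control:\\ One Edge Can Decide the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study the linear quadratic graphon field social control problem with correlated noises of Xu, Gou and Huang, when every agent observes only its own state. We show that the optimal cost per agent need not have a graphon limit. For all $\varepsilon>0$ and $K>0$ we construct coefficients that do not depend on the population size $N$ and, for infinitely many $N$, a correlation matrix with least eigenvalue $K/N$ and two weighted graphs that differ in one edge. Both sequences satisfy the convergence assumptions of Xu, Gou and Huang, with the same limits. Without the edge, every own-state control, linear or not, costs at least $\frac14-\varepsilon$ per agent, while the zero control costs at most $\frac14+\varepsilon$. With the edge, the optimal cost is at most $\varepsilon$. A fixed feedback law can exploit the edge in only a bounded number of its possible positions, of which there are at least $N/2$. In this example, therefore, no law designed from the limits is asymptotically optimal, even among own-state controls. The scale $1/N$ is sharp in two senses. In the example, the gain disappears once the least eigenvalue $\lambda$ exceeds a large constant times $1/N$. For arbitrary graphs and fixed coefficients, with nondegenerate noise, bounded initial data and a hard bound on the control energy, one edge changes the optimal cost per agent by $O((N\lambda)^{-1/2})$.
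\end{minipage}
\end{center}

\section{Introduction}
\qquad Cooperative control of a large population is usually approached through a limit model. One solves a problem with infinitely many agents and hands the resulting rule to the finite population. For linear quadratic mean field systems this method goes back to Huang, Caines and Malham\'e \cite{HCM}. Sanjari and Y\"uksel \cite{SY} and Sanjari, Saldi and Y\"uksel \cite{SSY} justified the passage to the limit for classes of exchangeable teams with decentralized information. Jackson and Lacker \cite{JL} bounded the distance between centralized and distributed optima for convex problems with decoupled dynamics.

When the interactions are heterogeneous, the limit model is built from a graphon \cite{Lovasz}. Gao and Caines \cite{GC} developed graphon control for deterministic linear networks, and Dunyak and Caines \cite{DC} added noises that are correlated across the network. Long-time properties of linear quadratic graphon control were recently studied in \cite{BCJ}. Xu, Gou and Huang \cite{XGH} considered the social cost of $N$ agents with adjacency matrix $M_N$ and noise correlation matrix $Q_N$. Their strategies preserve privacy, in the sense that they use only the limits of $M_N$ and $Q_N$, and they attain the centralized optimum asymptotically \cite[Th.~5.1]{XGH}. These strategies require every agent to observe the leading principal components of the noise. In \cite[Sec.~7]{XGH}, the analysis of traditional decentralized strategies, which use the agent's own state alone, is left open. We call such strategies \emph{own-state controls}.

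Own-state information is nonclassical, because agents can signal to one another through the dynamics. It is known that nonlinear strategies can then beat linear ones \cite{Wit}, even by an unbounded factor \cite{MS,PS}; see \cite{GS,CG} for more on communication through the plant. It is also known that optimal costs with bounded cost functions are continuous under total variation convergence of information structures, and can be discontinuous under weak convergence \cite{YL,HY}. In network information theory, a link of negligible capacity can have a non-negligible effect on the maximal-error capacity \cite{NEL}. These works do not decide whether the decentralized optimum of a linear quadratic Gaussian network is determined by its graphon limit, and we know of no earlier work that does.

The natural extension of \cite[Th.~5.1]{XGH} would say that some own-state law, designed from the limits, is asymptotically as good as the best own-state control. We show that this is false, and that the cost of the best own-state control need not even converge. Our control rests on an idea from distributed source coding, due to K\"orner and Marton \cite{KM} and, for Gaussian sources, to Krithivasan and Pradhan \cite{KP}. Two parties holding nearly equal numbers can convey the difference by each sending its own number modulo a small period, at a price that does not grow as the difference shrinks. We implement this twice in succession through the state dynamics. Our lower bounds use the classical bound on the information carried by a drift in white noise \cite{KZZ,Follmer,Lehec}.

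The paper makes three contributions.
\begin{itemize}
\item For every $\varepsilon>0$ we give a system that satisfies the assumptions of \cite{XGH} and in which one edge lowers the optimal own-state cost per agent from at least $\frac14-\varepsilon$ to at most $\varepsilon$, for arbitrarily large $N$ (Theorem \ref{thm:edge}). The zero control costs at most $\frac14+\varepsilon$, so the jump covers almost the whole possible range. The coefficients depend on $\varepsilon$ but not on $N$.
\item In the same system, a law that does not know one endpoint of this edge costs at least $\frac14-\varepsilon$ for all but a bounded number of its positions (Theorem \ref{thm:privacy}).
\item We find how much independent noise removes the effect. The example can be built with $N\lambda_{\min}(Q_N)$ equal to any prescribed positive constant, and its edge becomes useless when $N\lambda_{\min}(Q_N)\to\infty$. Under a hard energy budget, the latter condition makes one edge negligible in every system with nondegenerate noise and bounded initial data (Theorem \ref{thm:stable}).
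\end{itemize}

Section 2 collects the tools, and Section 3 states the problems. Section 4 constructs the example and estimates its optimal costs. Section 5 treats privacy-preserving laws, Section 6 proves the stability bound, and Section 7 concludes.

\medskip\noindent
\emph{Notation}: For $X\in\R^N$, $|X|$ is the Euclidean norm and $\|X\|^2=|X|^2/N$. For a set $I$ of agents, $\bar x^I$ is the average of $x^i$ over $i\in I$, and $\one_I$ is the indicator vector of $I$. For a random vector we write $|Z|_{L^2}=(E|Z|^2)^{1/2}$, and for a process we write $|Z|_*=\sup_t|Z_t|_{L^2}$. The operator norm is $\|\cdot\|_{op}$.

\section{Preliminaries}

\subsection{Graphs, graphons and correlation matrices}
\qquad An adjacency matrix $M_N=[m_{ij}]$ is a symmetric $N\times N$ matrix with entries in $[-1,1]$. A graphon is a symmetric measurable function $[0,1]^2\to[-1,1]$, identified with its integral operator on $L^2[0,1]$. Divide $[0,1]$ into $N$ equal intervals. Then a vector $v\in\R^N$ defines a step function $v^{[N]}$, and $M_N$ defines a step graphon $M^{[N]}$. Let $\lambda^N_1\ge\dots\ge\lambda^N_N$ be the eigenvalues of the correlation matrix $Q_N$, with orthonormal eigenvectors $v_1,\dots,v_N$, and let $x_0\in\R^N$ be the initial state. The hypotheses of \cite[Assumptions 5.1 and 5.2]{XGH} are as follows.

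\begin{assumption}\label{A1}
$\|M^{[N]}-M\|_{op}\to0$ for some graphon $M$, and $x_0^{[N]}$ converges in $L^2[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
There are an integer $d$, positive numbers $\lambda_1,\dots,\lambda_d$ and orthonormal functions $f_1,\dots,f_d$ such that $(\lambda^N_k)^{1/2}v_k^{[N]}\to\lambda_k^{1/2}f_k$ in $L^2[0,1]$ for $k\le d$, and $\frac1N\sum_{k>d}\lambda_k^N\to0$.
\end{assumption}

\subsection{Delayed functionals and relative entropy}
\qquad Let $\mathcal C^l=C([0,T];\R^l)$. A vector-valued functional $\Phi(t,x)$ on $[0,T]\times\mathcal C^l$ is \emph{causal} if it is progressively measurable for the canonical filtration. It is \emph{delayed} if, in addition, it is bounded and there is a partition $0=r_0<\dots<r_J=T$ such that, for $t\in[r_k,r_{k+1})$, the value $\Phi(t,x)$ depends only on $t$ and $x|_{[0,r_k]}$.

Suppose that $\Phi$ is causal and that $\Phi(\cdot,x)$ is square integrable for each $x$. For $h=T/J$, let $\Phi_h$ vanish on $[0,h)$ and equal $h^{-1}\int_{(k-1)h}^{kh}\Phi(r,x)dr$ on $[kh,(k+1)h)$. Jensen's inequality and approximation by continuous functions of time give, for each $x$,
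\begin{equation}\label{average}
\int_0^T|\Phi_h(t,x)|^2dt\le\int_0^T|\Phi(t,x)|^2dt,\qquad \lim_{h\to0}\int_0^T|\Phi_h(t,x)-\Phi(t,x)|^2dt=0.
\end{equation}

\begin{lemma}\label{lem:dense}
Let $\mu$ be a finite measure on $\mathcal C^l$. Every causal functional in $L^2(dt\otimes\mu)$ is a limit in this space of delayed functionals.
\end{lemma}
\begin{proof}
Truncate the functional, then apply \eqref{average} and dominated convergence.
\end{proof}

Let $x_0\in\R^l$, let $L$ be an $l\times l$ matrix and let $\Phi$ be an $\R^l$-valued delayed functional. For each $w\in\mathcal C^l$ with $w_0=0$, the equation
\begin{equation}\label{solmap}
x_t=x_0+\int_0^t\big(Lx_r+\Phi(r,x)\big)dr+w_t
\end{equation}
is linear with known forcing on each successive interval of the partition. It therefore has a unique solution $x=\mathcal T(w)$, and the map $\mathcal T$ is Borel and nonanticipative.

We write $\KL(P|P')$ for relative entropy. It does not increase when the same measurable map is applied to both measures. For every event $\mathcal A$ and every function $F$ that is square integrable for both measures,
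\begin{align}
|P(\mathcal A)-P'(\mathcal A)|&\le\sqrt{\KL(P|P')/2},\label{pinsker}\\
P(\mathcal A)\log\frac1{P'(\mathcal A)}&\le \KL(P|P')+\log2,\label{event}\\
\Big|\int F\,dP-\int F\,dP'\Big|&\le\big(|F|_{L^2(P)}+|F|_{L^2(P')}\big)\sqrt{\KL(P|P')}.\label{hellinger}
\end{align}
The first is Pinsker's inequality. The second follows by mapping both measures through the indicator of $\mathcal A$. The third follows from the Cauchy--Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P|P')$; see \cite[Sec.~2.4]{Tsy}. We also use the following known bound.

\begin{lemma}[{\cite{Follmer}; \cite[Prop.~1]{Lehec}}]\label{lem:follmer}
Let $Z$ be a standard $\R^l$-valued Brownian motion for some filtration, and let $a$ be progressively measurable with $E\int_0^T|a_t|^2dt<\infty$. Then
\[
\KL\Big(\Law\Big(Z+\int_0^\cdot a_rdr\Big)\,\Big|\,\Law(Z)\Big)\le\frac12E\int_0^T|a_t|^2dt.
\]
\end{lemma}

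\begin{lemma}\label{lem:compare}
Let $Z$ be a Brownian motion with covariance matrix $\Sigma\succeq\lambda I$, where $\lambda>0$. Let $X_t=x_0+\int_0^ta_rdr+Z_t$, with $a$ as above, and let $\mathcal T$ be the solution map of \eqref{solmap}. Then
\[
\KL\big(\Law(X)\,|\,\Law(\mathcal T(Z))\big)\le\frac1{2\lambda}E\int_0^T|a_t-LX_t-\Phi(t,X)|^2dt.
\]
\end{lemma}
\begin{proof}
By uniqueness in \eqref{solmap}, $X=\mathcal T\big(Z+\int_0^\cdot(a_r-LX_r-\Phi(r,X))dr\big)$. Apply Lemma \ref{lem:follmer} to $\Sigma^{-1/2}Z$, and map both measures through $w\mapsto\mathcal T(\Sigma^{1/2}w)$.
\end{proof}

\subsection{Recovering a difference from two phases}
\qquad For $\alpha\in\R^l$ put $\cs(\alpha)=(\cos\alpha_1,\sin\alpha_1,\dots,\cos\alpha_l,\sin\alpha_l)\in[-1,1]^{2l}$. The map $\cs$ is $1$-Lipschitz. The next lemma is the form in which we use the idea of \cite{KM,KP}. Its point is that no bound on $\alpha$ or $\alpha'$ is needed.

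\begin{lemma}\label{lem:phase}
There is a continuous map $\Psi_l:\R^{2l}\times\R^{2l}\to[-1,1]^l$ such that, for all $\alpha,\alpha'\in\R^l$, $v,v'\in\R^{2l}$ and $\zeta\in[-1,1]^l$,
\[
|\Psi_l(v,v')-\zeta|\le2\big(|\alpha-\alpha'-\zeta|+|v-\cs(\alpha)|+|v'-\cs(\alpha')|\big).
\]
\end{lemma}
\begin{proof}
Let $l=1$. Project $v$ and $v'$ onto the closed unit disc, form $v_2v_1'-v_1v_2'$ from the projections, truncate this number to $[-\sin1,\sin1]$, and take the arcsine. The resulting function $\Psi_1$ is Lipschitz in each argument, with constant $1/\cos1<2$. The subtraction formula for the sine gives $\Psi_1(\cs(\alpha'+\zeta),\cs(\alpha'))=\zeta$. Since $|v-\cs(\alpha'+\zeta)|\le|v-\cs(\alpha)|+|\alpha-\alpha'-\zeta|$, the claim follows. For general $l$, apply $\Psi_1$ to each pair of coordinates and use the triangle inequality.
\end{proof}

\section{Problem Formulation}
\qquad We use the model of \cite{XGH}, writing $q$ and $q_T$ for its state weights. Let $\tW=(\tW^1,\dots,\tW^N)$ be a Brownian motion whose covariance is the correlation matrix $Q_N$. The state $X=(x^1,\dots,x^N)$ and the control $U=(u^1,\dots,u^N)$ satisfy
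\begin{equation}\label{state}
dX_t=\Big(AX_t+BU_t+\frac bNM_NX_t\Big)dt+\sigma\,d\tW_t,\qquad X_0=x_0,
\end{equation}
where $A,B,b,\sigma$ are real numbers and $x_0$ is deterministic. The social cost per agent is
\begin{equation}\label{cost}
j(U)=\frac12E\int_0^T\Big(q\Big\|X_t-\frac\Gamma NM_NX_t\Big\|^2+R\|U_t\|^2\Big)dt+\frac{q_T}2E\|X_T\|^2,
\end{equation}
with $q,q_T\ge0$, $R>0$ and $\Gamma\in\R$. The set $\mathcal U^c$ of centralized controls consists of the square integrable processes that are progressively measurable for the augmented filtration of $\tW$.

A \emph{law} is a family $\phi=(\phi^1,\dots,\phi^N)$ of real causal functionals on $[0,T]\times\mathcal C^1$. A control $U\in\mathcal U^c$ \emph{follows} $\phi$ if $u_t^i=\phi^i(t,x^i)$ for every $i$ and almost every $(t,\omega)$. An \emph{own-state control} is a control that follows some law. Up to null sets, these are exactly the $U\in\mathcal U^c$ for which each $u^i$ is progressively measurable for the filtration of $x^i$. No linearity, continuity or symmetry is imposed. If all the $\phi^i$ are delayed, then by \eqref{solmap} exactly one control follows $\phi$, whatever $M_N$ and $Q_N$ are.

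We say that $\phi$ has \emph{budget} $\Lambda\in(0,\infty]$ if
\[
\frac1N\sum_{i=1}^N\ \sup_{x\in\mathcal C^1}\int_0^T|\phi^i(t,x)|^2dt\le\Lambda.
\]
Let $V_\Lambda(M_N,Q_N)$ be the infimum of $j(U)$ over the controls that follow a law with budget $\Lambda$. Then $V=V_\infty$ is the unrestricted own-state optimum. In these infima the law may depend on $M_N$ and $Q_N$.

\begin{problemA}
Under Assumptions \ref{A1} and \ref{A2}, does $V(M_N,Q_N)$ converge as $N\to\infty$?
\end{problemA}

\begin{problemB}
Given the coefficients and the limits in Assumptions \ref{A1} and \ref{A2}, are there laws $\phi_N$ such that, for every sequence of data with these limits, some controls $U_N$ following $\phi_N$ satisfy $j(U_N)-V(M_N,Q_N)\to0$?
\end{problemB}

Problem (D2) is the own-state version of Problem (P2) in \cite{XGH}. Its benchmark is the own-state optimum, which is easier to match than the centralized one. We answer both problems in the negative.

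\section{Optimal own-state control and a single edge}
\qquad Let $1/\theta\ge4$ be an integer. Throughout Sections 4 and 5 the coefficients are
\begin{equation}\label{coef}
A=q_T=0,\quad B=\sigma=T=1,\quad x_0=0,\quad b=\theta^{-3},\quad q=\theta,\quad R=\theta^{-1},\quad\Gamma=\theta^{-6}.
\end{equation}
The population size $N$ and a noise parameter $\nu$ satisfy
\begin{equation}\label{standing}
N\text{ is a multiple of }2\theta^{-6},\qquad N\ge\theta^{-14},\qquad 0<\nu\le\theta^2.
\end{equation}
In particular $bN^{-1/2}\le\theta^4$. The agents are divided, in order, into the groups of Table \ref{groups}. We put $H=H_+\cup H_-$. Note that $|S|\ge(1-\theta)N$.

\begin{table}[ht]
\centering
\caption{Groups of agents}\label{groups}
\smallskip
\begin{tabular}{llll}
\hline
Group & Name & Size & Common noise\\
\hline
$S$ & sources & $(1-\theta^3-\theta^6)N-2$ & $W^1$\\
$H_+,\ H_-$ & hubs & $\theta^3N/2$ each & $W^2$\\
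$D$ & compensators & $\theta^6N$ & $W^3$\\
$p_+,\ p_-$ & probes & one agent each & $W^3$\\
\hline
\end{tabular}
\end{table}

The graph $M_N^0$ has weight $\theta^4$ between $S$ and $H$. It has weight $1$ between $H$ and $D$, between $p_+$ and $H_+$, and between $p_-$ and $H_-$. All other weights are zero. For $s\in S$, the graph $M_N^s$ is obtained from $M_N^0$ by adding the single edge $\{s,p_+\}$ with weight $1$.

Let $W^1,W^2,W^3,\beta^1,\dots,\beta^N$ be independent standard Brownian motions. If agent $i$ has common noise $W^k$ in Table \ref{groups}, set
\begin{equation}\label{noise}
\tW^i=\sqrt{1-\nu}\,W^k+\sqrt\nu\,\beta^i.
\end{equation}
The optimal costs depend only on the distribution of $\tW$, so we may use this realization. Note that $|\tW^i-W^k|_*\le\sqrt{2\nu}\le2\theta$.

The correlation matrix $Q_N^\nu$ of \eqref{noise} has three diagonal blocks. A block of size $n_k$ has the eigenvalue $\nu+(1-\nu)n_k$, with a constant eigenvector, and all its other eigenvalues equal $\nu$. Thus $\lambda_{\min}(Q_N^\nu)=\nu$, and Assumption \ref{A2} holds with $d=3$ whenever $\nu=\nu_N\to0$. The limits $\lambda_k^{1/2}f_k$ are the indicators of three consecutive intervals, of lengths $1-\theta^3-\theta^6$, $\theta^3$ and $\theta^6$. For $\nu=1/(2N)$, the blocks have the same entries as the matrix in \cite[Example 5.2]{XGH}.

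Let $M$ be the graphon that equals $\theta^4$ between the first two of these intervals, $1$ between the last two, and $0$ elsewhere. The step graphons of $M_N^0$ and of every $M_N^s$ differ from $M$ on a set of measure $O(1/N)$. Hence Assumption \ref{A1} holds for any choice among these graphs, always with the limit $M$.

\begin{theorem}\label{thm:edge}
Let $0<\varepsilon<\frac18$ and $K>0$. If $\theta$ is small enough, depending only on $\varepsilon$ and $K$, then the following holds for all $N,\nu$ satisfying \eqref{standing}, all $s\in S$ and all $\Lambda\in[1,\infty]$.
\begin{enumerate}
\item[(i)] $V_\Lambda(M_N^0,Q_N^\nu)\ge\frac14-\varepsilon$, and the zero control costs at most $\frac14+\varepsilon$ on both $M_N^0$ and $M_N^s$.
\item[(ii)] If $N\nu\le K$, then $V_\Lambda(M_N^s,Q_N^\nu)\le\varepsilon$.
\item[(iii)] If $N\nu\ge81\theta^{-9}$, then $V_\Lambda(M_N^s,Q_N^\nu)\ge\frac14-\varepsilon$.
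\end{enumerate}
\end{theorem}

We begin by writing the system in coordinates. Put $G=(g^1,\dots,g^N)=\frac bNM_NX$ and $z=\frac1N\sum_{i\in S}x^i$. Then $dx^i_t=(u^i_t+g^i_t)dt+d\tW^i_t$, and on $M_N^s$ we have
\begin{equation}\label{fields}
\begin{aligned}
g^i&=\theta^4\bar x^H+\one_{\{i=s\}}\tfrac bNx^{p_+}\quad(i\in S),&\qquad g^i&=\bar x^H\quad(i\in D),\\
g^i&=\theta z+\theta^3\bar x^D+\tfrac bNx^{p_\pm}\quad(i\in H_\pm),&&\\
g^{p_+}&=\tfrac12\bar x^{H_+}+\tfrac bNx^s,&g^{p_-}&=\tfrac12\bar x^{H_-}.
\end{aligned}
\end{equation}
On $M_N^0$, the last terms of $g^s$ and $g^{p_+}$ are absent. The cost is
\begin{equation}\label{cost2}
2j(U)=E\int_0^1\big(\theta\|X_t-\theta^{-3}G_t\|^2+\theta^{-1}\|U_t\|^2\big)dt.
\end{equation}

The idea of the example is as follows. The main part of \eqref{cost2} is paid by the hubs and is close to $E\int(z+\theta^2\bar x^D)^2dt$, where $z$ is close to $W^1$. Cancelling $z$ is too expensive for the large group $S$. It is cheap for the small group $D$, provided that $D$ learns $W^1$. On $M_N^0$, information leaves $S$ only through the drift $\theta z$, which is hidden by $W^2$. The extra edge carries a far weaker signal, but it reaches only one of two agents who have almost the same noise.

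The proof uses four lemmas.

\begin{lemma}\label{lem:apriori}
On $M_N^0$ and on $M_N^s$, every $U\in\mathcal U^c$ with $E\int_0^1\|U_t\|^2dt\le1$ satisfies $E\sup_t\|X_t\|^2\le81$.
\end{lemma}
\begin{proof}
A graph with constant weight $w\ge0$ between two disjoint sets $I$ and $J$ has norm $w\sqrt{|I||J|}$. Adding the contributions of $S\times H$, of $H\times D$, of the two disjoint stars at the probes and of the extra edge gives
\[
\Big\|\frac bNM_N\Big\|_{op}\le\theta^{5/2}+\theta^{3/2}+bN^{-1/2}+bN^{-1}\le1.
\]
By Gronwall's inequality, $\sup_t\|X_t\|\le3\big(\int_0^1\|U_t\|dt+\sup_t\|\tW_t\|\big)$. Doob's inequality gives $E\sup_t\|\tW_t\|^2\le4$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $U$ be an own-state control on $M_N^0$ or $M_N^s$ with $j(U)\le\frac14$. Put $e_t=0$ in the first case and $e_t=\frac bNx_t^s$ in the second. If
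\begin{equation}\label{quiet}
\mathbb P\Big(\int_0^1e_t^2dt>\theta^2\nu\Big)\le\theta,
\end{equation}
then $j(U)\ge\frac14-6\sqrt\theta$.
\end{lemma}
\begin{proof}
By \eqref{cost2}, $E\int_0^1\|U_t\|^2dt\le\theta/2$, so Lemma \ref{lem:apriori} applies. Let $O$ be the complement of $S$, and let $X^O$ be the joint path of the agents in $O$. For $Y\in L^2(\Omega)$, let $\rho(Y)=|Y-E[Y|X^O]|_{L^2}$. We first show that $X^O$ reveals little about $W^1$, and then that this forces a large cost.

\emph{Step 1.} By \eqref{fields},
\[
X_t^O=\int_0^t\big(\Phi(r,X^O)+\theta z_r\one_H+e_r\one_{\{p_+\}}\big)dr+\tW_t^O.
\]
Here the causal functional $\Phi$ collects the controls of the agents in $O$ and their interactions with one another. Lemma \ref{lem:dense} gives a delayed $\Phi'$ such that $\Delta_t=(\Phi-\Phi')(t,X^O)$ satisfies $E\int_0^1|\Delta_t|^2dt\le\theta^2\nu$. Let $\mathcal T$ be the solution map \eqref{solmap} of $\Phi'$, with $L=0$. Set $e_t'=e_t$ as long as $\int_0^te_r^2dr\le\theta^2\nu$, and $e'_t=0$ afterwards. Define
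\[
X'=\mathcal T\Big(\tW^O+\int_0^\cdot\big(\theta z_r\one_H+e_r'\one_{\{p_+\}}+\Delta_r\big)dr\Big).
\]
We have $X'=X^O$ whenever $e'=e$. So $\mathbb P(X'\ne X^O)\le\theta$ by \eqref{quiet}.

The noise $W^2$ enters exactly the coordinates in $H$. By \eqref{noise}, the argument of $\mathcal T$ is therefore obtained from $\tW^O$ by adding the drift $\theta z/\sqrt{1-\nu}$ to $W^2$ and the drift $(e'\one_{\{p_+\}}+\Delta)/\sqrt\nu$ to $\beta^O$. Apply Lemma \ref{lem:follmer} to $(W^1,W^2,W^3,\beta)$. Since $|z|\le\|X\|$, we obtain
\[
\KL\big(\Law(W^1,X')\,|\,\Law(W^1,\mathcal T(\tW^O))\big)\le\tfrac12\big(2\cdot81\theta^2+4\theta^2\big)=83\theta^2.
\]
By \eqref{pinsker}, the laws of $(W^1,X^O)$ and $(W^1,\mathcal T(\tW^O))$ differ by at most $8\theta$ on every event. In the second pair the two components are independent.

Among intervals of a given length, the centered one has the largest probability under a centered Gaussian distribution. Hence, for $a>0$ and any constant $c$,
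\[
E\big[(W_t^1-c)^2\wedge a\big]\ge E\big[(W_t^1)^2\wedge a\big]\ge t-\frac3{4a},
\]
where we used $x\wedge a\ge x-x^2/(4a)$. It follows that $E(W_t^1-F(X^O))^2\ge t-\frac3{4a}-8\theta a$ for every Borel $F$. Taking $a=(8\theta)^{-1/2}$ gives
\begin{equation}\label{blind}
\rho(W_t^1)^2\ge t-2\sqrt{8\theta}.
\end{equation}

\emph{Step 2.} For $i\in H$, \eqref{fields} shows that $x_t^i-\theta^{-3}g_t^i$ equals $-\theta^{-2}z_t$ plus a function of $X^O$. Keep only these $\theta^3N$ coordinates in \eqref{cost2}. This gives
\[
2j(U)\ge\theta\cdot\theta^3\cdot\theta^{-4}\int_0^1\rho(z_t)^2dt=\int_0^1\rho(z_t)^2dt.
\]
For $i\in S$, the process $g^i$ is a function of $X^O$. Up to a function of $X^O$, the difference $z_t-W^1_t$ therefore equals
\[
\int_0^t\frac1N\sum_{i\in S}u_r^i\,dr+\Big(\frac1N\sum_{i\in S}\tW_t^i-W_t^1\Big).
\]
The $L^2$ norm of this expression is at most $\sqrt{\theta/2}+3\theta\le3\sqrt\theta$. Thus $\rho(z_t)\ge\rho(W_t^1)-3\sqrt\theta$. Since $\rho(W_t^1)\le1$, \eqref{blind} yields $\rho(z_t)^2\ge t-2\sqrt{8\theta}-6\sqrt\theta\ge t-12\sqrt\theta$. Integrating over $t$ proves the lemma.
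\end{proof}

For the upper bounds we write
\[
x^i=y^i+f^i,\qquad f_t^i=\int_0^tu_r^idr,\qquad y_t^i=\int_0^tg_r^idr+\tW_t^i.
\]
An agent knows its own control, so it can compute $y^i$ from $x^i$.

\begin{lemma}\label{lem:cost}
Let $\kappa\ge1$ satisfy $5\kappa^2\theta^2\le1$, let $s\in S$, and let the graph be $M_N^0$ or $M_N^s$. Suppose that $U\in\mathcal U^c$ vanishes on $S\setminus\{s\}$ and satisfies
\begin{equation}\label{sizes}
|u_t^i|\le\kappa\theta\sqrt N\quad(i=s,p_+,p_-),\qquad|u_t^i|\le\kappa\theta^{-1/4}\quad(i\in H),\qquad|u_t^i|\le\kappa\theta^{-2}\quad(i\in D).
\end{equation}
Then, with a constant $C$ that depends only on $\kappa$,
\begin{equation}\label{ybounds}
|y^i|_*\le C\quad(i\in H),\qquad|y^i|_*\le C\theta^{-1/4}\quad(i\in D\cup\{p_+,p_-\}),\qquad|y^i-W^1|_*\le C\theta\quad(i\in S),
\end{equation}
and
\begin{equation}\label{reduced}
2j(U)\le\int_0^1E\big(W_t^1+\theta^2\bar f_t^D\big)^2dt+C\sqrt\theta.
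\end{equation}
\end{lemma}
\begin{proof}
The functions $f^i$ obey the same bounds as the $u^i$. Moreover $\|U_t\|^2\le\kappa^2(3\theta^2+\theta^{5/2}+\theta^2)\le5\kappa^2\theta^2\le1$, so Lemma \ref{lem:apriori} applies. By the Cauchy--Schwarz inequality,
\[
|z|\le\|X\|,\qquad\theta^3|\bar x^D|\le\|X\|,\qquad\tfrac bN|x^i|\le bN^{-1/2}\|X\|\le\theta^4\|X\|\quad\text{for every }i.
\]
For $i\in H$, \eqref{fields} now gives $|g^i|_*\le C$, hence $|y^i|_*\le C$ and $|x^i|_*\le C\theta^{-1/4}$. Inserting this in \eqref{fields} gives
\begin{equation}\label{gbounds}
|g^i|_*\le C\theta^{-1/4}\quad(i\in D\cup\{p_+,p_-\}),\qquad|g^i|_*\le C\theta^{15/4}\quad(i\in S).
\end{equation}
These bounds imply \eqref{ybounds}.

Since $z=\frac1N\sum_{i\in S}y^i+\frac1Nf^s$, we have $|z-W^1|_*\le C\theta$. For $i\in H_\pm$,
\[
\theta^{-1}g^i-\big(W^1+\theta^2\bar f^D\big)=(z-W^1)+\theta^2\bar y^D+\theta^{-1}\tfrac bNx^{p_\pm},
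\]
and the right side has $|\cdot|_*$ norm at most $C\theta$. Also $|W^1+\theta^2\bar f^D|_*\le1+\kappa$. The sets $H$, $D\cup\{p_+,p_-\}$ and $S$ have relative sizes $\theta^3$, at most $2\theta^6$, and at most $1$. Together with \eqref{gbounds}, this gives
\[
\theta^{-5}E\|G_t\|^2\le E\big(W_t^1+\theta^2\bar f_t^D\big)^2+C\big(\theta+\theta^{1/2}+\theta^{5/2}\big).
\]
Finally, $\sqrt\theta\|X_t-\theta^{-3}G_t\|\le\sqrt\theta\|X_t\|+\theta^{-5/2}\|G_t\|$ and $\theta^{-1}\|U_t\|^2\le5\kappa^2\theta$. Substitution in \eqref{cost2} proves \eqref{reduced}.
\end{proof}

We now construct the law that uses the edge $\{s,p_+\}$. Fix an integer $n\ge2$ and put $t_k=k/n$. For $0\le k\le n-2$, divide $(t_k,t_{k+1})$ into three consecutive open intervals $I_k^1,I_k^2,I_k^3$ of equal length. Choose smooth compactly supported functions
\[
\psi_k:I_k^1\to\R,\qquad\chi_k:I_k^2\to\R^4,\qquad\omega_k:I_k^3\to\R^{16},
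\]
whose components are orthonormal in $L^2[0,1]$ and have integral zero. These \emph{pulses} depend only on $n$. An agent \emph{emits} a function by using its time derivative as control, so that the function is added to $f^i$. Integrals of pulses against $dy^i$ are defined pathwise by integration by parts. Round $k$ has four steps, in which we omit the index $k$ from intermediate quantities.

\begin{enumerate}
\item Let $\zeta_k$ be the truncation of $y^s_{t_k}/n$ to $[-1,1]$. During $I_k^1$, agent $s$ emits $\theta\sqrt N\,\zeta_k\psi_k$. Each probe computes
\[
\alpha^\pm=\theta^2\sqrt N\int\psi_k\,dy^{p_\pm}\in\R.
\]
\item During $I_k^2$, the probe $p_+$ emits $\theta\sqrt N\,(\cs(\alpha^+),0)\cdot\chi_k$, and $p_-$ emits $\theta\sqrt N\,(0,-\cs(\alpha^-))\cdot\chi_k$. Each hub $i\in H$ computes
\[
\gamma^i=\theta^2\sqrt N\int\chi_k\,dy^i\in\R^4.
\]
\item During $I_k^3$, each $i\in H_+$ emits $2\theta^{-1/4}(\cs(\gamma^i),0)\cdot\omega_k$, and each $i\in H_-$ emits $2\theta^{-1/4}(0,\cs(\gamma^i))\cdot\omega_k$. Each $i\in D$ computes
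\[
(v_+^i,v_-^i)=\theta^{1/4}\int\omega_k\,dy^i\in\R^8\times\R^8.
\]
\item At time $t_{k+1}$, each $i\in D$ computes
\[
(a_+^i,a_-^i)=\Psi_4(v_+^i,v_-^i)\in\R^2\times\R^2,\qquad\hat\zeta_k^i=\Psi_1(a_+^i,a_-^i)\in[-1,1].
\]
\end{enumerate}
For $i\in D$, let $\ell^i$ be the function that is linear between consecutive points $t_k$, with $\ell^i_{t_0}=\ell^i_{t_1}=0$ and $\ell^i_{t_{k+2}}=n\hat\zeta_k^i$. Agent $i$ emits $-\theta^{-2}\ell^i$. The agents in $S\setminus\{s\}$ use no control.

Each control depends only on quantities that the agent has computed from its own path by the start of the current interval of length $1/(3n)$. So these rules define a delayed law, which we call $\phi_{s,n}$. On every path it satisfies \eqref{sizes}, with a constant $\kappa=\kappa(n)$. In particular it has budget $1$ when $5\kappa^2\theta^2\le1$.

\begin{lemma}\label{lem:track}
Suppose that $5\kappa(n)^2\theta^2\le1$ and $N\nu\le K$. Under the law $\phi_{s,n}$ on the graph $M_N^s$, every $i\in D$ satisfies
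\[
|\ell^i-W^1|_*\le3n^{-1/2}+C\theta^{1/4},
\]
where $C$ depends only on $n$ and $K$.
\end{lemma}
\begin{proof}
Fix a round $k$. We use \eqref{ybounds}, the bound $N^{-1/2}\le\theta^7$, and the identity $\theta^2\sqrt N\cdot\frac bN\cdot\theta\sqrt N=1$.

\emph{Step 1: from the source to the probes.} The noise $W^3$ cancels in $\alpha^+-\alpha^-$. By \eqref{fields},
\begin{equation}\label{alphadiff}
\begin{aligned}
\alpha^+-\alpha^--\zeta_k={}&\frac1{\theta\sqrt N}\int\psi_k\,y^s\,dt+\theta^2\sqrt{N\nu}\int\psi_k\,d(\beta^{p_+}-\beta^{p_-})\\
&+\frac{\theta^2\sqrt N}2\int\psi_k\,(\bar x^{H_+}-\bar x^{H_-})\,dt.
\end{aligned}
\end{equation}
The first two terms have $L^2$ norms at most $C\theta^6$ and $\theta^2\sqrt{2K}$. For the third, let $t\in I_k^1$. At that time $f^i_t=0$ for all hubs. Also, every pulse emitted so far by a probe is complete and has integral zero. Hence
\[
\bar x_t^{H_+}-\bar x_t^{H_-}=\frac bN\int_0^t(y_r^{p_+}-y_r^{p_-})dr+\sqrt\nu\,\big(\bar\beta_t^{H_+}-\bar\beta_t^{H_-}\big).
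\]
The $L^2$ norm of this is at most $(C\theta^{-13/4}+2\sqrt K\theta^{-3/2})/N\le C\theta^{-4}/N$. So the third term of \eqref{alphadiff} has norm at most $C\theta^{-2}N^{-1/2}\le C\theta^5$, and
\begin{equation}\label{err1}
|\alpha^+-\alpha^--\zeta_k|_{L^2}\le C\theta^2.
\end{equation}

\emph{Step 2: from the probes to the hubs.} For $i\in H_\pm$ we have $\gamma^i=\gamma^\pm+\theta^2\sqrt{N\nu}\int\chi_k\,d\beta^i$, where
\[
\gamma^\pm=\theta^2\sqrt N\int\chi_k\Big[\Big(\theta z+\theta^3\bar x^D+\frac bNx^{p_\pm}\Big)dt+\sqrt{1-\nu}\,dW^2\Big].
\]
Only the terms containing the probes survive in the difference, so
\[
\gamma^+-\gamma^-=\big(\cs(\alpha^+),\cs(\alpha^-)\big)+\frac1{\theta\sqrt N}\int\chi_k\,(y^{p_+}-y^{p_-})\,dt.
\]
Therefore
\begin{equation}\label{err2}
|\gamma^i-\gamma^\pm|_{L^2}\le C\theta^2\quad(i\in H_\pm),\qquad\big|\gamma^+-\gamma^--(\cs(\alpha^+),\cs(\alpha^-))\big|_{L^2}\le C\theta^2.
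\end{equation}

\emph{Step 3: from the hubs to the compensators.} For $i\in D$ we have $dy^i=\bar x^Hdt+d\tW^i$, and $\bar x^H=\frac12(\bar x^{H_+}+\bar x^{H_-})$. Thus
\[
(v_+^i,v_-^i)=\Big(\frac1{|H_+|}\sum_{m\in H_+}\cs(\gamma^m),\ \frac1{|H_-|}\sum_{m\in H_-}\cs(\gamma^m)\Big)+\theta^{1/4}\int\omega_k\,\big(\bar y^Hdt+d\tW^i\big).
\]
By \eqref{ybounds}, \eqref{err2} and the Lipschitz property of $\cs$,
\begin{equation}\label{err3}
|v_\pm^i-\cs(\gamma^\pm)|_{L^2}\le C\theta^{1/4}.
\end{equation}

\emph{Step 4: decoding.} Apply Lemma \ref{lem:phase} with $l=4$, the phases $\gamma^+,\gamma^-$ and the target $(\cs(\alpha^+),\cs(\alpha^-))\in[-1,1]^4$. By \eqref{err2} and \eqref{err3}, $|a_\pm^i-\cs(\alpha^\pm)|_{L^2}\le C\theta^{1/4}$. Apply the lemma again with $l=1$, the phases $\alpha^+,\alpha^-$ and the target $\zeta_k$. By \eqref{err1}, $|\hat\zeta_k^i-\zeta_k|_{L^2}\le C\theta^{1/4}$.

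The number $n\zeta_k$ is the truncation of $y_{t_k}^s$ to $[-n,n]$. Truncation is $1$-Lipschitz and moves a number $w$ by at most $w^2/(4n)$. With \eqref{ybounds}, this gives
\[
|\ell^i_{t_{k+2}}-W^1_{t_k}|_{L^2}\le n^{-1}+C\theta^{1/4}.
\]
The same bound holds trivially for $k=-2$ and $k=-1$ if we set $W^1_r=0$ for $r<0$. Each $\ell_t^i$ is a deterministic convex combination of two consecutive grid values, and these approximate $W^1$ at times in $[t-3/n,t]$. Hence $|\ell_t^i-W_t^1|_{L^2}\le\sqrt{3/n}+n^{-1}+C\theta^{1/4}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Fix $n\ge9/\varepsilon$. Take $\theta$ so small that $6\sqrt\theta\le\varepsilon$ and $5\kappa(n)^2\theta^2\le1$. We decrease $\theta$ further below, depending only on $\varepsilon$ and $K$. For the lower bounds it suffices to consider own-state controls with $j(U)\le\frac14$.

On $M_N^0$, condition \eqref{quiet} is trivial, so Lemma \ref{lem:lower} gives the first claim of (i). Lemma \ref{lem:cost} with $U=0$ gives $j(0)\le\frac14+C\sqrt\theta$ on both graphs. This proves (i) for small $\theta$.

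For (ii), use the law $\phi_{s,n}$, which has budget $1$. Here $\theta^2\bar f^D=-\bar\ell^D$. Lemmas \ref{lem:cost} and \ref{lem:track} give
\[
j(U)\le\tfrac12\big(3n^{-1/2}+C\theta^{1/4}\big)^2+C\sqrt\theta\le\frac\varepsilon2+C'\theta^{1/4},
\]
where $C$ and $C'$ depend only on $n$ and $K$. This is at most $\varepsilon$ for small $\theta$.

For (iii), Lemma \ref{lem:apriori} and $|x^s|^2\le N\|X\|^2$ give $E\int_0^1e_t^2dt\le81b^2/N$. By Markov's inequality, the probability in \eqref{quiet} is at most $81\theta^{-8}/(N\nu)\le\theta$. So Lemma \ref{lem:lower} applies.
\end{proof}

\begin{corollary}\label{cor:nolimit}
For every $\varepsilon\in(0,\frac18)$ there are fixed coefficients and a sequence of data, with $N\to\infty$ and every $Q_N$ positive definite, such that Assumptions \ref{A1} and \ref{A2} hold and
\[
\liminf_{N\to\infty}V(M_N,Q_N)\le\varepsilon,\qquad\limsup_{N\to\infty}V(M_N,Q_N)\ge\tfrac14-\varepsilon.
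\]
In particular, the answer to Problem (D1) is negative.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:edge} with $K=1$. Let $N$ run through the values allowed by \eqref{standing}, take $\nu=1/N$, and alternate between $M_N^0$ and $M_N^s$.
\end{proof}

\begin{remark}
The same oscillation can be produced by the noise alone. Keep the graphs $M_N^s$, alternate between $\nu=1/N$ and $\nu=(\log N)/N$, and use parts (ii) and (iii).
\end{remark}

\begin{remark}
The centralized problem has no such sensitivity. If the same process $U\in\mathcal U^c$, of bounded cost, is used on $M_N^0$ and on $M_N^s$, then Gronwall's inequality shows that the two costs per agent differ by $O(1/N)$. So the edge changes the total centralized social cost by $O(1)$, while it changes the total own-state social cost by at least $(\frac14-2\varepsilon)N$ when $N\nu\le K$.
\end{remark}

\section{Privacy-preserving own-state controls}
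\qquad The law $\phi_{s,n}$ depends on the identity of $s$. We now show that this knowledge cannot be dispensed with. The law in the next theorem may depend on $M_N^0$ and $Q_N^\nu$, and it may try to discover $s$ during the run.

\begin{theorem}\label{thm:privacy}
Let $\varepsilon$, $K$ and $\theta$ be as in Theorem \ref{thm:edge}, with $6\sqrt\theta\le\varepsilon$. There is a constant $C=C(\theta,K)$ with the following property. Let $\nu=K/N$, let \eqref{standing} hold, and let $\phi$ be any law. Then there are at most $C$ agents $s\in S$ for which some control following $\phi$ on $(M_N^s,Q_N^\nu)$ costs less than $\frac14-\varepsilon$.
\end{theorem}
\begin{proof}
Let $S'$ be the set of such agents. For each $s\in S'$, choose such a control and let $P_s$ be the distribution of its state on $\mathcal C^N$. Lemma \ref{lem:apriori} applies to each of these controls. By Lemma \ref{lem:lower}, condition \eqref{quiet} must fail. Since $\theta^2\nu N^2/b^2=\theta^8KN$, this means that
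\[
P_s\Big(\int_0^1|x_t^s|^2dt>\theta^8KN\Big)>\theta.
\]
Define
\[
\mathcal A_s=\Big\{X\in\mathcal C^N:\ \int_0^1|x_t^s|^2dt>\theta^8KN,\quad\int_0^1\|X_t\|^2dt\le\frac{162}\theta\Big\}.
\]
Lemma \ref{lem:apriori} and Markov's inequality give $P_s(\mathcal A_s)\ge\theta/2$. On the other hand, any one path belongs to at most $162\theta^{-9}/K$ of the sets $\mathcal A_s$.

We compare all the measures $P_s$ with a single reference measure. Regard $\phi$ as an $\R^N$-valued causal functional on $[0,1]\times\mathcal C^N$. Lemma \ref{lem:dense}, applied with $\mu=\sum_{s\in S'}P_s$, gives a delayed $\Phi$ with $\iint|\phi-\Phi|^2dt\,d\mu\le\nu$. Let $\mathcal T$ be the solution map \eqref{solmap} for $\Phi$ and $L=\frac bNM_N^0$, and put $P_*=\Law(\mathcal T(\tW))$. Since $\|M_N^s-M_N^0\|_{op}=1$, Lemma \ref{lem:compare} gives
\[
\KL(P_s|P_*)\le\frac1\nu\iint\Big(|\phi-\Phi|^2+\frac{b^2}N\|X_t\|^2\Big)dt\,dP_s\le1+\frac{81b^2}K.
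\]
By \eqref{event}, $P_*(\mathcal A_s)\ge c$ for every $s\in S'$, where
\[
c=\exp\Big(-\frac2\theta\Big(1+\frac{81b^2}K+\log2\Big)\Big).
\]
Summing over $s\in S'$ gives $c\,|S'|\le162\theta^{-9}/K$. This bound does not depend on $N$ or $\phi$.
\end{proof}

\begin{corollary}\label{cor:privacy}
In the setting of Theorem \ref{thm:privacy}, let $(\phi_N)$ be any sequence of laws. There are agents $s_N\in S$ such that, for all large $N$ allowed by \eqref{standing}, we have $V(M_N^{s_N},Q_N^\nu)\le\varepsilon$, while every control following $\phi_N$ on these data costs at least $\frac14-\varepsilon$. In particular, the answer to Problem (D2) is negative.
\end{corollary}
\begin{proof}
For large $N$ we have $|S|\ge N/2>C$, so we can choose $s_N$ outside the exceptional set of Theorem \ref{thm:privacy}. The bound on $V$ is Theorem \ref{thm:edge}(ii). The limits in Assumptions \ref{A1} and \ref{A2} do not depend on $(s_N)$.
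\end{proof}

\begin{remark}
These results are consistent with \cite[Th.~5.1]{XGH}. That theorem states that, under Assumptions \ref{A1} and \ref{A2}, strategies built from the limits and from $d$ publicly observed noise components come within $o(1)$ of the centralized optimum. On our data they cost at most $\varepsilon+o(1)$, wherever the edge lies. Corollary \ref{cor:privacy} shows that once the three public signals are withdrawn, no law built from the limits can guarantee a gain of more than $2\varepsilon$ over the zero control.
\end{remark}

\section{The case of larger independent noise}
\qquad Theorem \ref{thm:edge} allows $N\lambda_{\min}(Q_N)$ to be any fixed positive number, and it holds with a finite budget. We show that no example with a finite budget exists when this quantity tends to infinity. We return to the general system \eqref{state}--\eqref{cost}. The argument is a quantitative version, for this model, of the total variation continuity principle of \cite{YL,HY}.

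\begin{theorem}\label{thm:stable}
Let $\sigma\ne0$ and $\Lambda<\infty$. There is a constant $C$, depending only on the coefficients, on $T$, on $\Lambda$ and on an upper bound for $\|x_0\|$, such that
\[
\big|V_\Lambda(M_N,Q_N)-V_\Lambda(M_N',Q_N)\big|\le C\,\frac{\|M_N-M_N'\|_{op}}{\sqrt{N\lambda_{\min}(Q_N)}}
\]
for all $N$, all adjacency matrices $M_N,M_N'$ and every positive definite correlation matrix $Q_N$. In particular, changing one edge changes $V_\Lambda$ by at most $2C(N\lambda_{\min}(Q_N))^{-1/2}$.
\end{theorem}
\begin{proof}
Put $\lambda=\lambda_{\min}(Q_N)\le1$ and $\delta=\|M_N-M_N'\|_{op}$. Let $U$ follow a law $\phi$ with budget $\Lambda$ on $M_N$, and let $P$ be the distribution of its state $X$. By \eqref{average}, the averaged law $\phi_h$ has budget $\Lambda$. Its components are bounded by $\sqrt{N\Lambda/h}$, so it is delayed. Let $P_h$ be the distribution of the state that it produces on $M_N'$.

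The matrices $M_N/N$ and $M_N'/N$ have norm at most $1$. The budget, Gronwall's inequality and the bound $\|\tW_t\|^4\le\frac1N\sum_i|\tW^i_t|^4$ show that $\sup_t\|X_t\|^4$ has expectation at most $C$ under both $P$ and $P_h$.

Apply Lemma \ref{lem:compare} with $Z=\sigma\tW$, $L=AI+\frac bNM_N'$ and $\Phi=B\phi_h$. This gives
\[
\KL(P|P_h)\le\frac1{\sigma^2\lambda}E\int_0^T\Big(B^2|(\phi-\phi_h)(t,X)|^2+\frac{b^2\delta^2}N\|X_t\|^2\Big)dt.
\]
For fixed $N$, the first term vanishes as $h\to0$, by \eqref{average} and dominated convergence. Hence $\limsup_{h\to0}\KL(P|P_h)\le C\delta^2/(N\lambda)$.

Let $F_h(X)$ be the pathwise cost in \eqref{cost} for the graph $M_N'$ and the law $\phi_h$. Then $0\le F_h\le C(1+\sup_t\|X_t\|^2)$, so \eqref{hellinger} gives
\[
V_\Lambda(M_N',Q_N)\le\int F_h\,dP_h\le\int F_h\,dP+C\sqrt{\KL(P|P_h)}.
\]
By \eqref{average}, the control cost of $\phi_h$ along any path is at most that of $\phi$. Replacing $M_N'$ by $M_N$ in the state cost changes it by at most $C\delta N^{-1}\sup_t\|X_t\|^2$. Thus $\int F_h\,dP\le j(U)+C\delta/N$. Letting $h\to0$ and using $N^{-1}\le(N\lambda)^{-1/2}$, we obtain
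\[
V_\Lambda(M_N',Q_N)\le j(U)+C\delta(N\lambda)^{-1/2}.
\]
Take the infimum over $U$, and then exchange the roles of the two graphs.
\end{proof}

\section{Conclusions and future work}
\qquad The limit theory of \cite{XGH} does not extend to own-state information under the same assumptions. The own-state optimum need not converge, one edge can move it across almost its whole range, and hiding the position of that edge can take away almost all the benefit of control. For a single edge, the critical size of the least eigenvalue of the correlation matrix is $1/N$. This is proved without a budget for our example, and with a finite budget for general systems.

Our example uses coefficients that become large as $\varepsilon\to0$, and we have not determined for which fixed coefficients a jump can occur. We also do not know whether Theorem \ref{thm:stable} remains true without the energy budget.

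\end{document}
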